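# THE ROLLOUT COST OF AN OBJECTIVE IN REWARD-PROPORTIONAL POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-based policy gradients aim to sample each of $K$ outcomes in proportion to its mean reward. The usual logarithmic objective for this target is unavailable at every finite group size. We determine the group size needed to reach the target itself when rewards are unknown, unnormalized and noisy. Three rollouts are necessary and sufficient for every $K\ge3$: a Good–Turing correction makes inverse-count scaling exact. If the expected update must also be the gradient of an objective, the budget becomes $\Theta(K)$. For reward-linear rules it is exactly $K$, and the objective at that budget is unique up to scale. It is the expected reward collected before the first repeated outcome. With fewer than $K/2$ rollouts, every reward-linear objective can drop a rewarded outcome or retain an unrewarded one. Matching to total variation $\varepsilon\le K^{-10}$ with such an objective costs $\Theta(\min\{K,\,K^{1/3}\log^{2/3}(1/\varepsilon)\})$ rollouts.

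## 1 INTRODUCTION

Maximizing expected reward concentrates a policy on its best outcomes. Inverse probability scaling instead targets $p_o\propto r_o$, by following the gradient of $\sum_o r_o\log p_o$ (Sinha et al., 2026). Outcome probabilities are usually intractable, so implementations replace them by counts in a group of $G$ rollouts.

Anonymous (2027) shows that finite groups produce only polynomial fields, which excludes the logarithmic gradient. That work also identifies the objective that inverse counts do optimize. Its marginal weights lie in $[1,G]$, so it discards every outcome with reward below $r_{\max}/G$. It further shows that a group rule need not have any objective. These findings lead to our question: *how many rollouts does the reward-proportional distribution require, and how many more if the rule must have an objective?*

Two procedures illustrate the answer. In the first, draw three rollouts. If exactly two agree, move toward the odd one out in proportion to its reward. The net push from outcome $j$ to outcome $o$ is proportional to $p_op_j(r_op_j-r_jp_o)$, which vanishes at $p\propto r$. In the second, draw until an outcome repeats, and maximize the expected reward collected before the repeat. We prove that the unique maximizer is again $p\propto r$. The second procedure has an objective, but may inspect $K$ rollouts.

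This gap is unavoidable (Table 1). The obstruction is a large set of rare outcomes: a small group cannot tell whether their total reward is negligible or dominant. A field can stay neutral toward such a set. A potential cannot, because path independence ties that set to a single worthless outcome.

**Table 1: Least group size for $K\ge3$ outcomes.** Section 2 defines the requirements.

| Requirement | Rules allowed | Least $G$ | Theorem |
|---|---|---|---|
| Exact | all | $3$ | 1 |
| Exact | with an objective | between $K/2$ and $K$ | 3, 4 |
| Exact | reward-linear, with an objective | $K$ | 3, 4 |
| Correct support | reward-linear, with an objective | between $K/2$ and $K$ | 3, 5 |
| Error $\varepsilon\le K^{-10}$ | reward-linear, with an objective | $\Theta(\min\{K,K^{1/3}\log^{2/3}\frac1\varepsilon\})$ | 6 |
| Error $1/10$, leakage $1/K$ | reward-linear, with an objective | $K^{1/3}$ up to a factor $O(\log^{2/3}K)$ | 6 |

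## 2 FINITE GROUPS WITH UNKNOWN REWARDS

We use the estimator class of Anonymous (2027), with rewards observed only on sampled rollouts. Fix a prompt and outcomes $[K]$, where $K\ge3$. Draw iid trajectories $Y_i\sim\pi_\theta$, with outcomes $O_i=T(Y_i)\sim p$ and scores $s_i=\nabla_\theta\log\pi_\theta(Y_i)$. Each rollout independently receives a reward $X_i\in[0,1]$ whose law depends only on $O_i$ and has mean $r_{O_i}$. A *rule* is an estimator

$$\widehat g=\frac1G\sum_{i=1}^G A_i(O_{1:G},X_{1:G})\,s_i .$$

The coefficients are bounded, stop-gradient and equivariant under permutations of the group. They receive none of $p,\theta,r$ as input. Outcome labels are arbitrary, so the coefficients see $O_{1:G}$ only through its *equality pattern*, which records which rollouts agree.

Let $q_o(p)$ be the mean of $A_1$ when $O_1=o$ and the $G-1$ peers are drawn from $p$. It is a polynomial of degree at most $G-1$ on the simplex $\Delta_K$, and

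$$\mathbb E\widehat g=\sum_o q_o(p)\,\nabla_\theta p_o .$$

A rule is *reward-linear* if each $A_i$ is linear in $X_{1:G}$. Its field then depends on the reward laws only through $r$. The inverse-count, set-marginal and occupancy-corrected rules of Anonymous (2027) are all linear in the rewards. For other rules we take the rewards to be Bernoulli, so our lower bounds need only this one noise model.

A rule *has an objective* if, for every $r\in[0,1]^K$, some function $J_r$ satisfies $dJ_r=\sum_oq_o\,dp_o$ on $\Delta_K$.

A policy may reach only a subset $U\subseteq[K]$. A distribution $p$ on $U$ is an *equilibrium on $U$* if

$$q_o(p)\le\sum_jp_jq_j(p)\qquad\text{for all }o\in U .$$

Equilibria exist, since they are the symmetric equilibria of a finite symmetric game (Nash, 1951). They include every interior zero of the field and every local maximizer of an objective.

When $Z=\sum_{o\in U}r_o>0$, the target is $p^\star_o=r_o/Z$ on $U$. Each property below must hold for all such $U$ and $r$, and for every equilibrium $p$ on $U$.

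- The rule is *$\varepsilon$-matching* if $\mathrm{TV}(p,p^\star)\le\varepsilon$, and *exact* if $p=p^\star$.
- It is *support-preserving* if $p$ and $p^\star$ have the same support.
- It has *leakage at most $\zeta$* if $p$ gives mass at most $\zeta$ to the zero-reward outcomes.

## 3 HOW SMALL CAN AN EXACT GROUP BE?

Let $C_o$ count outcome $o$ in the group. Define the inverse-count reward $R_i=GX_i/C_{O_i}$ and the duplicate indicator $D_i=\mathbf 1\{C_{O_i}\ge2\}$, with group means $\bar R$ and $\bar D$. The mean $\bar D$ is the Good–Turing coverage estimate (Good, 1953). Ordinary centering uses $R_i-\bar R$. The *coverage rule* uses

$$A_i=\bar D\,R_i-D_i\,\bar R. \tag{1}$$

**Theorem 1 (Three rollouts).** *Let $W_{oj}(p)$ be the probability that both $o$ and $j$ appear among $G-1$ draws. For every $G\ge3$, the coverage rule satisfies*

$$p_oq_o=\sum_{j\ne o}W_{oj}(p)\,(r_op_j-r_jp_o) \tag{2}$$

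*and is exact. No rule with $G\le2$ is exact.*

The correction gives both directions of each pairwise comparison the same weight $W_{oj}$. Group size therefore affects the speed of learning but leaves the equilibrium fixed. As $G\to\infty$ at an interior policy, $W_{oj}\to1$ and (2) becomes the logarithmic field. At $G=3$,

$$q_o=2\|p\|_2^3\;\partial_o\big(\langle r,p\rangle/\|p\|_2\big),$$

a policy-dependent multiple of the gradient of the spherical score.

**Theorem 2 (Global convergence).** *Use the coverage rule with $G\ge3$ and positive mean rewards.*

*(a) Consider a softmax policy with one logit for each of finitely many trajectories, and any surjective outcome map $T$. From every initialization, the flow $\dot\theta=\mathbb E\widehat g$ drives $p$ to $p^\star$ exponentially fast.*

*(b) Let finitely many prompts, sampled iid with positive probabilities, share a policy $p_\theta(o\mid x)\propto p_0(o\mid x)e^{\langle\theta,\phi(x,o)\rangle}$ with $p_0>0$. Suppose some parameter attains every prompt's target. If $\eta_n>0$, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, then the sampled iterates $\theta_{n+1}=\theta_n+\eta_n\widehat g_n$ converge almost surely to such a parameter.*

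Appendix A proves both theorems.

## 4 WHAT DOES AN OBJECTIVE COST?

A reward-linear objective has the form $J_r=\sum_or_oS_o(p)$. The families available with $G$ rollouts are exactly the label-symmetric polynomial families of degree at most $G$ with

$$S_o(p)=0\quad\text{whenever }p_o=0 \tag{3}$$

(Lemma 1, Appendix B). Condition (3) holds because the reward of an unsampled outcome is never seen. Exact matching thus calls for a polynomial proper scoring rule that satisfies (3).

### 4.1 THE FIRST-REPEAT OBJECTIVE

Let $L\le K$ be the number of draws before the first repeated outcome, and write $p^I=\prod_{j\in I}p_j$. Define

$$J^{\rm rep}_r(p)=\mathbb E\sum_{i=1}^{L}X_i=\sum_or_oS_o^{\rm rep}(p),\qquad S_o^{\rm rep}(p)=\sum_{I\ni o}(|I|-1)!\,p^I. \tag{4}$$

The term indexed by $I$ is the probability that the first $|I|$ draws list $I$ and end with $o$.

**Theorem 3 (First-repeat objective).** *A reward-linear rule with $K$ rollouts has objective $J_r^{\rm rep}$. For every distribution $p$ on $U$,*

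$$dJ_r^{\rm rep}(p)[p^\star-p]\ \ge\ \frac{2Z}{K}\,\mathrm{TV}(p,p^\star)^2. \tag{5}$$

*In particular, this rule is exact.*

**Proof idea.** The scores (4) are the tangent planes of a single polynomial $H$. The entry $-\partial_i\partial_jH$ is the expected distance from $i$ to $j$ in a random tree. Tree metrics have negative type, so $H$ is strongly convex on the simplex (Appendix C.1).

### 4.2 NO SMALLER GROUP SUFFICES

**Theorem 4 (Exact budget).** *Suppose an exact rule has an objective.*

*(a) If it is reward-linear, then $G\ge K$. If also $G=K$, its objective is a positive multiple of $J_r^{\rm rep}$, up to a term independent of $p$.*

*(b) Without reward linearity, $G\ge K/2$.*

The linear cost remains when proportionality is dropped altogether.

**Theorem 5 (Mode preservation).** *Every support-preserving reward-linear rule with an objective has $G\ge K/2$.*

**Proof idea.** In Theorem 4(a), all $K$ scores share one leading form, and (3) forces $K$ distinct linear factors into it. For the other two bounds, place one heavy outcome against $n$ equally likely light ones. The field is polynomial in $1/n$. An identity that holds for enough values of $n$ therefore extends to $1/n=0$, where light outcomes never repeat and the identity fails (Appendices C.2–C.4).

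## 5 A CUBE-ROOT LAW FOR APPROXIMATE MATCHING

Truncating (4) at the birthday scale gives an approximate objective with about $\sqrt K$ rollouts. The optimal exponent is smaller.

**Theorem 6 (Approximate budget).** *Consider reward-linear rules with an objective. All implied constants are absolute.*

*(a) For $0<\varepsilon\le K^{-10}$, the least group size of an $\varepsilon$-matching rule is*

$$\Theta\big(\min\{K,\ K^{1/3}\log^{2/3}(1/\varepsilon)\}\big).$$

*(b) Every $1/10$-matching rule with leakage at most $1/K$ has $G=\Omega(K^{1/3})$.*

Taking $\varepsilon=K^{-10}$ in (a) shows that (b) is tight up to a factor $O(\log^{2/3}K)$.

**Proof idea.** The upper bound replaces the event "no repeat so far" by a low-degree approximation of element distinctness. The lower bounds assume no bound on the size of the coefficients. We first show that matching itself controls the scores, and then extrapolate quantitatively from the points $1/n$ to zero (Appendix D).

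## 6 RELATED WORK

**Finite-group fields and objectives.** Kimpara et al. (2023) connect fixed sample sizes with polynomial losses. Anonymous (2027) supplies our model, the distinction between fields and objectives, and the logarithmic obstruction. Its construction for the logarithmic field uses an unbounded number of probes. Mohri et al. (2026) obtain the minimax bias of finite-group logarithmic estimators. Patel et al. (2026) and Hernandez et al. (2026) exhibit particular rules without objectives. Our lower bounds fix only the desired equilibria and range over all objectives.

**Distribution matching.** Sinha et al. (2026) obtain the reward-proportional stationary point from exact outcome probabilities. Arabi et al. (2026) and Gao et al. (2026) match a target with a quadratic objective and as few as two rollouts. Their target is supplied in normalized form, and Theorem 4 measures the cost of not knowing the normalizer. The difference $r_op_j-r_jp_o$ is the classical detailed-balance residual. Balance conditions also underlie GFlowNets (Bengio et al., 2023), which use policy probabilities and learned flows.

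**Scoring rules and polynomial methods.** The tangent-plane representation of proper scores is due to Savage (1971); Gneiting & Raftery (2007) review it and the spherical score. The link between first repeats and random trees is from Camarri & Pitman (2000). We are not aware of an earlier proof that (4) is a proper score. Treating a support size as a polynomial variable follows Aaronson & Shi (2004) and Zhandry (2012). The rate in Theorem 6(a) also arises for permutation testing (Sherstov & Thaler, 2019), and our upper bound uses a theorem of Sherstov (2020).

## 7 DISCUSSION AND LIMITATIONS

An objective is a convenient property for a group rule, but it can be expensive. For reward-proportional sampling it raises the group size from three to the order of the number of outcomes, while convergence remains provable without it.

Our bounds concern the maximum group size, not the total number of samples. Small groups give weak signals when repeats are rare, since $W_{oj}\le G^2p_op_j$. The first-repeat rule can stop early, after $O(\sqrt K)$ draws on average. The cube-root construction has no variance guarantee, and Theorem 2(b) requires realizability. We report no experiments.

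A factor of two remains open in Theorems 4(b) and 5, and Theorems 5 and 6 are proved only for reward-linear rules. Noise matters in Theorem 4(b): with noiseless, strictly positive rewards, two rollouts realize $-\sum_op_o^2/r_o$ using unbounded reciprocal rewards.

## A PROOFS FOR THE COVERAGE RULE

### A.1 PROOF OF THEOREM 1

**The field.** Let $\bar X_o$ be the average reward observed for $o$, taken to be zero if $o$ is absent. Put $\widetilde C_o=C_o\mathbf 1\{C_o\ge2\}$. Then $\bar R=\sum_j\bar X_j$ and $\bar D=G^{-1}\sum_j\widetilde C_j$, so

$$\frac1G\sum_{i:O_i=o}A_i=\frac1G\sum_{j\ne o}\big(\bar X_o\widetilde C_j-\bar X_j\widetilde C_o\big).$$

The left side has mean $p_oq_o$. For $j\neq o$, exchangeability gives

$$\frac1G\,\mathbb E[\bar X_o\widetilde C_j]=r_o\Pr(O_1=j,\text{ and the peers include both }o\text{ and }j)=r_op_jW_{oj}.$$

This proves (2). It also shows that $\sum_op_oq_o=0$.

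**Exactness.** Let $p$ be an equilibrium on $U$. Then $q_o\le0$ on $U$, with equality on the support of $p$.

Suppose $o\in U$ has $p_o=0$. A focal rollout with outcome $o$ is then a singleton, so $A_1=G\bar DX_1$. Two peers agree with positive probability, so $q_o$ is a positive multiple of $r_o$. Hence $r_o=0$.

Next choose $o$ in the support to maximize $r_o/p_o$. Every term of (2) is nonnegative, and $W_{oj}>0$ for each other $j$ in the support. The sum is zero, so all these ratios agree. Thus $p=p^\star$.

**Two rollouts fail.** A one-rollout rule can ignore a peer, so take $G=2$. Under Bernoulli rewards, the mean coefficient is bi-affine in $(r_o,r_j)$ when the outcomes differ and quadratic in $r_o$ when they agree. Up to a term common to all outcomes,

$$q_o=a_1r_o+a_2r_o\langle r,p\rangle+p_o(c_0+c_1r_o+c_2r_o^2).$$

Exactness makes this independent of $o$ at $r=Zp$, for every interior $p$ and $Z\in(0,1]$. By continuity the same holds at $p=(\frac23,\frac13,0,\dots,0)$, where the expression vanishes for $o=3$. Comparing powers of $Z$ gives

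$$c_0=0,\qquad a_1+c_1x=0,\qquad a_2\|p\|_2^2+c_2x^2=0\qquad\big(x=\tfrac13,\tfrac23\big).$$

All five constants vanish. Every policy is then an equilibrium, a contradiction. □

### A.2 PROOF OF THEOREM 2

**(a)** Let there be $N$ trajectories. The flow is $\dot\theta_y=\pi_yq_{T(y)}$. Up to a term common to all outcomes,

$$\frac{d}{dt}\log p_o=c_o\,p_oq_o,\qquad c_o=\sum_{T(y)=o}(\pi_y/p_o)^2\ge\frac1N .$$

Put $\rho_o=p_o/p_o^\star$. Equation (2) reads $p_oq_o=Z\sum_{j\neq o}W_{oj}p^\star_op^\star_j(\rho_j-\rho_o)$. If $o\neq j$ attain the maximum and minimum of $\rho$, then

$$\frac d{dt}\log\frac{\rho_o}{\rho_j}\le-\frac{2Z}{N}W_{oj}\,p_o^\star p_j^\star(\rho_o-\rho_j).$$

Hence $\sigma=\log(\rho_{\max}/\rho_{\min})$ is nonincreasing. Since $\rho_{\max}\ge1$, we have $\rho_{\min}\ge e^{-\sigma(0)}$, so $W_{oj}\ge2p_op_j$ stays bounded below. Also $\rho_o-\rho_j\ge\rho_{\min}\sigma$. Therefore $\dot\sigma\le-c\sigma$ almost everywhere, for some $c>0$.

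**(b)** Let $\Theta^\star$ be the affine set of parameters that attain all targets, and take $\theta^\star\in\Theta^\star$. At each prompt,

$$\langle\theta^\star-\theta,\nabla\log p_o-\nabla\log p_j\rangle=\log\frac{r_op_j}{r_jp_o}.$$

By (2),

$$\langle\theta^\star-\theta,\mathbb E\widehat g\rangle=\mathcal D(\theta):=\mathbb E_x\sum_{o<j}W_{oj}(r_op_j-r_jp_o)\log\frac{r_op_j}{r_jp_o}.$$

The function $\mathcal D$ is continuous and nonnegative, and it vanishes exactly on $\Theta^\star$. The updates are bounded by a constant $B$, so

$$\mathbb E\big[\|\theta_{n+1}-\theta^\star\|^2\,\big|\,\theta_0,\dots,\theta_n\big]\le\|\theta_n-\theta^\star\|^2-2\eta_n\mathcal D(\theta_n)+B^2\eta_n^2 .$$

Supermartingale convergence (Robbins & Siegmund, 1971) shows that, almost surely, $\|\theta_n-\theta^\star\|$ converges and $\sum\eta_n\mathcal D(\theta_n)<\infty$. Applying this to a countable dense subset gives convergence of the distances for all $\theta^\star\in\Theta^\star$ simultaneously.

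The iterates are bounded and $\liminf\mathcal D(\theta_n)=0$, so a subsequence tends to a point of $\Theta^\star$. The distance to that point converges, and its limit must be zero. □

## B SCORES AND SYMMETRIC SLICES

**Lemma 1 (Reward-linear objectives).** *Up to terms independent of $p$, the objectives of reward-linear rules with $G$ rollouts are exactly the functions $\sum_or_oS_o$ in which the $S_o$ are polynomials of degree at most $G$, satisfy (3), and are equivariant under relabeling. For each such family, some function $\tau$ of the equality pattern satisfies*

$$S_o(p)=\mathbb E\big[\mathbf 1\{O_1=o\}\,\tau(O_{1:G})\big]. \tag{6}$$

*Proof.* Let $S_o$ be the objective for $r=e_o$. It is polynomial of degree at most $G$, because its differential has degree at most $G-1$. On the face $p_o=0$ all observed rewards vanish, so $S_o$ is constant there. Setting this constant to zero makes $S_o$ unique, and hence equivariant. Linearity gives $J_r=\sum r_oS_o$.

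Conversely, take any such family. The polynomial $S_o/p_o$ has a unique homogeneous form of degree $G-1$ on the simplex. It therefore equals $\mathbb E\,\tau(o,O_{2:G})$ for a unique $\tau$ symmetric in the peers. Uniqueness makes $\tau$ invariant under relabeling, which proves (6).

Give every rollout the coefficient $\Phi=\sum_iX_i\tau(O_i,O_{-i})$. Then $\mathbb E\Phi=GJ_r$, and differentiating the product law gives $d\,\mathbb E\Phi=G\sum_oq_o\,dp_o$. □

A *slice* partitions $U$ into blocks, with rewards and probabilities constant on each block. It is parametrized by the block masses. The *score of a block* is the sum of its $S_o$. A block of size $n$ has parameter $t=1/n$.

**Lemma 2 (Slices).** *Let $G\le K$.*

*(i) Block coefficients and block scores are restrictions of polynomials in the masses, rewards and parameters $t$. They have total degree at most $G-1$ in the parameters $t$, and at most $G$ in the masses and in the rewards. Setting a block's $t$ to zero corresponds to making all its draws distinct.*

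*(ii) Every maximizer and every interior critical point of an objective on a slice is an equilibrium on $U$.*

*(iii) On a two-block slice, let $m$ be the mass of the first block and $f(m)$ the first coefficient minus the second. If $[0,m_0)$ contains no equilibrium, then $f>0$ there. If an objective exists, $f$ is its derivative in $m$.*

*Proof.* Condition on the block of each rollout. If $\ell\geq1$ rollouts fall in a block of size $n$, they show a given pattern with $c$ classes with probability

$$\frac{n(n-1)\cdots(n-c+1)}{n^\ell}=t^{\ell-c}\prod_{j=1}^{c-1}(1-jt).$$

This has degree at most $\ell-1$ and equals $\mathbf 1\{c=\ell\}$ at $t=0$. Each Bernoulli reward contributes one factor affine in its mean. Since $G\le K$, the rule and $\tau$ are defined on every pattern. This proves (i).

By symmetry, $q_o$ is constant on each block. The first-order conditions on the slice are therefore the equilibrium conditions, which proves (ii). For (iii), the point $m=0$ is an equilibrium if $f(0)\le0$, and an interior $m$ is one if $f(m)=0$. □

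## C EXACT MATCHING WITH AN OBJECTIVE

### C.1 PROOF OF THEOREM 3

Lemma 1 realizes (4) with $K$ rollouts. Define

$$H(p)=1-\sum_{|I|\ge2}(|I|-2)!\,p^I .$$

On the simplex,

$$H-\langle p,\nabla H\rangle=\sum_{I\ne\emptyset}(|I|-1)!\,p^I,\qquad \partial_oH=-\sum_{I\neq\emptyset,\ o\notin I}(|I|-1)!\,p^I .$$

Adding these gives $S^{\rm rep}_o=H+\langle\nabla H,e_o-p\rangle$. For distributions on $U$ it follows that $J_r^{\rm rep}=Z\,(H+\langle\nabla H,p^\star-p\rangle)$. With $v=p^\star-p$,

$$dJ_r^{\rm rep}(p)[v]=Z\,v^\top\nabla^2H(p)\,v. \tag{7}$$

The Hessian has zero diagonal. For $i\ne j$,

$$-\partial_i\partial_jH=\sum_{I\subseteq[K]\setminus\{i,j\}}|I|!\,p^I. \tag{8}$$

**A random tree.** Give each spanning tree on $[K]$ probability $\prod_kp_k^{\deg(k)-1}$. We use the weighted Cayley formula in two forms. First, these probabilities sum to one. Second, for a nonempty root set $V$, the sum of $\prod_{k\notin V}p_{\mathrm{parent}(k)}$ over forests rooted at $V$ equals $p(V)=\sum_{k\in V}p_k$.

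Fix a path $i,k_1,\dots,k_n,j$ with interior set $I$. Trees containing this path correspond to forests rooted at its vertices. The path therefore has probability $p^I\,p(I\cup\{i,j\})$.

This is also the probability that iid draws begin with $k_1,\dots,k_n$ and that the next draw lies in $I\cup\{i,j\}$. Consequently, the path has at least $n$ interior vertices with the probability that $n$ draws are distinct and avoid $\{i,j\}$. Summing over $n\ge0$ identifies (8) with $\mathbb E\operatorname{dist}(i,j)$.

**Convexity.** For a tree edge $e$, let $v_e$ be the sum of $v$ over one side of $e$. Distance counts separating edges and $\sum_iv_i=0$, so

$$-\sum_{i,j}v_iv_j\operatorname{dist}(i,j)=2\sum_ev_e^2 .$$

Each $v_i$ is a signed sum of the $v_e$ on its incident edges. Hence $\frac12\|v\|_1\le\sum_e|v_e|\le(K\sum_ev_e^2)^{1/2}$. Taking expectations and using (7) proves (5). At an equilibrium the left side of (5) is nonpositive, so $p=p^\star$. □

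### C.2 PROOF OF THEOREM 4(a)

Every interior $p$ is the equilibrium for $r=p$. Hence

$$\sum_op_o\,dS_o=0\quad\text{on }\Delta_K. \tag{9}$$

Consider any polynomial family satisfying (3) and (9), and put $H=\sum p_oS_o$. Then $dH=\sum S_o\,dp_o$, so $S_o=H+dH[e_o-p]$.

Use coordinates $z=(p_1,\dots,p_{K-1})$. Let $H$ have degree $k$ and leading homogeneous form $H_k$. If $k\le1$, each $S_o$ is constant, and hence zero by (3). If $k\ge2$, Euler's identity shows that every $S_o$ has degree $k$ and leading form $(1-k)H_k$.

By (3), the affine function $p_o$ divides $S_o$, so its linear part divides $H_k$. These linear parts are

$$z_1,\ \dots,\ z_{K-1},\ -(z_1+\dots+z_{K-1}).$$

They are pairwise nonproportional because $K\ge3$, so their product divides $H_k$. Every nonzero family therefore has degree at least $K$. The family of an exact rule is nonzero, and thus $G\ge K$.

At degree $K$, the leading form is determined up to scale. Subtracting a suitable multiple of $S^{\rm rep}$ leaves a solution of (3) and (9) of lower degree, which must vanish. The multiple equals $S_1(e_1)$. This is positive by Lemma 2(iii), applied to two outcomes with rewards $(1,0)$. □

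### C.3 PROOF OF THEOREM 4(b)

Suppose $2G<K$. Take blocks $\{1\}$ and $B$, where $|B|=n\le K-1$. Give them masses $m,1-m$ and per-outcome rewards $a,b$. Let $f(m,a,b,t)$ be the coefficient difference. Exactness gives

$$f\big(m,\,Zm,\,Z(1-m)t,\,t\big)=0\qquad(0<m,Z<1)$$

at the $K-1$ points $t=1/n$. The degree in $t$ is at most $2G-1<K-1$, so the identity also holds at $t=0$. Hence the polynomial $f(m,a,0,0)$ is zero.

Put $w(t)=\int_0^1f(m,1,0,t)\,dm$, so that $w(0)=0$. The value $w(1/n)$ is the increase of $J_{e_1}$ from the uniform distribution on $B$ to the vertex $e_1$.

Letting $Z\to0$ in $r=Zp$ shows that the field for $r=0$ vanishes. Along the face $p_1=0$, the field for $r=e_1$ coincides with it, so $J_{e_1}$ is constant on that face. Thus $w(1/n)$ does not depend on $n$. Since $\deg w<K-1$, the polynomial $w$ is constant, and $w(1)=0$. But Lemma 2(iii) gives $w(1)>0$. □

### C.4 PROOF OF THEOREM 5

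Suppose $2G<K$. Take blocks $\{1\}$, $B$ and $\{K\}$, where $|B|=n\le K-2$. Their masses are $x$, $y$ and $z=1-x-y$. Let $u(x,y,t)$ and $v(x,y,t)$ be the scores of the first two blocks, and set

$$Q(x,t)=(u_xv_y-u_yv_x)\big|_{y=1-x}.$$

**The determinant vanishes.** Fix $t=1/n$. Apply Lemma 2(iii) on $\{1\}\cup B$ with reward $e_1$. It shows that $u$ has positive derivative in $x$ along the edge $z=0$, for $x<1$.

For $b\in(0,1]$, use block rewards $(1,b,0)$ and maximize $u+bv$ over the slice. Support preservation puts the maximizer at $z=0$ with $0<x<1$. There $q_1=q_B\ge q_K$.

The inequality cannot be strict. Otherwise, a small positive reward on outcome $K$ would leave $q_1,q_B$ unchanged and preserve the inequality. The same point would then be an equilibrium that omits a rewarded outcome.

Hence $\nabla u+b\nabla v=0$ at the maximizer, and $Q(x,1/n)=0$. Different values of $b$ give different $x$, because the derivative of $u$ along the edge is nonzero. So $Q(\cdot,1/n)\equiv0$ for $K-2$ values of $n$. The degree of $Q$ in $t$ is at most $2G-2<K-2$, and therefore $Q\equiv0$.

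**It is nonzero at $t=0$.** When draws from $B$ never repeat, replacing some of them by outcome $K$ alters the pattern only if $K$ is drawn twice. By (6), there are polynomials $\varphi,\chi$ with

$$u=\varphi(x)+O(z^2),\qquad v=y\,\big(\chi(x)+O(z^2)\big).$$

Thus $Q(x,0)=\varphi'(x)\chi(x)$. We have $\varphi(0)=0$ and $\varphi(1)=S_1(e_1)>0$, so $\varphi'\not\equiv0$.

The number $\chi(1)$ is the value of $\tau$ when the peers all agree and the focal outcome differs. For every $n$, it is the derivative of $v$ at $e_1$ in the direction of $B$. It is positive, because $e_1$ is not an equilibrium on $\{1\}\cup B$ when only $B$ is rewarded. Hence $Q(\cdot,0)\not\equiv0$, a contradiction. □

## D APPROXIMATE MATCHING WITH AN OBJECTIVE

Write $\|P\|$ for the supremum norm on $[0,1]$. We use Markov's inequality, $\|P'\|\le2(\deg P)^2\|P\|$. The letter $C$ denotes absolute constants that may change between lines.

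### D.1 UPPER BOUND

We use the following case of Sherstov (2020, Section 5). Suppose a Boolean function on inputs of Hamming weight at most $n$ is given by a 2-CNF formula. For $0<\delta\le1/2$, it has a pointwise $\delta$-approximation of degree at most $Cn^{2/3}\log^{1/3}(1/\delta)$, whatever the number of variables.

The indicator $E_n$ that $O_1,\dots,O_n$ are distinct is such a function of the variables $\mathbf 1\{O_i=j\}$. Moreover,

$$S_o^{\rm rep}=\sum_{n=1}^K\mathbb E[\mathbf 1\{O_n=o\}E_n].$$

Set $\delta=\varepsilon^2/K^4$ and $n_0=\min\{K,\lceil\sqrt{2K\log(1/\delta)}\rceil\}$. For $n_0<n\le K$, Maclaurin's inequality gives

$$\mathbb EE_n\le\prod_{j<n}(1-j/K)\le e^{-n(n-1)/(2K)}\le\delta .$$

Drop these terms, replace each remaining $E_n$ by its approximation, and average the resulting scores over relabelings. The new scores satisfy (3) and lie within $K\delta$ of $S_o^{\rm rep}$. A monomial of degree $k$ involves at most $k$ draws, so their degree is at most

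$$\min\{K,\ 1+Cn_0^{2/3}\log^{1/3}(1/\delta)\}\le\min\{K,\ CK^{1/3}\log^{2/3}(1/\varepsilon)\}.$$

Lemma 1 turns them into a rule with that group size.

Let $p$ be an equilibrium of this rule. On the segment from $p$ to $p^\star$, its objective is within $ZK\delta$ of $J^{\rm rep}_r$ and has nonpositive derivative at $p$. Markov's inequality and (5) give

$$\frac{2Z}K\,\mathrm{TV}(p,p^\star)^2\le2K^2\cdot ZK\delta .$$

Hence $\mathrm{TV}(p,p^\star)\le\varepsilon$. □

### D.2 EXTRAPOLATION FROM RECIPROCAL INTEGERS

**Lemma 3 (Reciprocal nodes).** *Let $c=1/2000$, and let $d,N$ be integers with $1\le d\le cN$. There are nodes $t_0,\dots,t_d\in\{1,\frac12,\dots,\frac1N\}$ and weights $\lambda_i$ with*

$$t_i\ge\frac{c(i+1)^2}{d^3},\qquad|\lambda_i|\le C\exp\big(C\sqrt{d^3/N}\big),$$

*such that $P(0)=\sum_i\lambda_iP(t_i)$ whenever $\deg P\le d$.*

*Proof.* Put $h=c/d^3$ and $a=(Nh)^{-1/2}\le d$. Put $j_0=\lfloor16ha^4\rfloor\le d$ and $b=j_0+d+1\le3d$. We index the nodes by $j_0<j\le b$ and define

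$$\xi_j=h(a^2+j^2)\in[1/N,\,10c/d],\qquad t_j=\frac1{\lfloor1/\xi_j\rfloor}\in[\xi_j,\,\xi_j+2\xi_j^2].$$

The bound $t_j\ge hj^2$ gives the first claim.

**Rounding.** For $j\ne k$ and $M=\max(j,k)$, we have $|t_j-t_k|\ge(1-\delta_{jk})|\xi_j-\xi_k|$, where

$$\delta_{jk}=\frac{4h\,(a^4/M+M^3)}{|j-k|}\le\frac14+108c\le\frac12 .$$

In particular, the nodes are distinct. Using $M\ge|j-k|$ in the first term and $M^3\le4k^3+4|j-k|^3$ in the second gives

$$\sum_{j\ne k}\delta_{jk}\le14ha^4+16h(k^3b+b^3)\le a+\frac{k^2}{4b}+\frac14 .$$

Also $\prod_{j\ne k}t_j/\xi_j\le e^{20c}$ and $(1-\delta_{jk})^{-1}\le e^{2\delta_{jk}}$. The Lagrange weights therefore satisfy

$$|\lambda_k|=\prod_{j\ne k}\frac{t_j}{|t_j-t_k|}\le e^{2a+1+k^2/(2b)}\prod_{j_0<j\le b,\ j\ne k}\frac{a^2+j^2}{|j^2-k^2|}.$$

**The unrounded product.** Inserting the indices $1\le j\le j_0$ costs a factor at most $(b/a)^{2j_0}\le e^{32ha^3b}\le e^a$. The full product is bounded using $\prod_{j\ge1}(1+a^2/j^2)\le e^{\pi a}$ and

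$$\prod_{1\le j\le b,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2\,(b!)^2}{(b-k)!\,(b+k)!}=2\prod_{i=1}^k\Big(1-\frac k{b+i}\Big)\le2e^{-k^2/(2b)} .$$

Thus $|\lambda_k|\le2e^{1+(3+\pi)a}$, where $a=\sqrt{d^3/(cN)}$. □

### D.3 LOWER BOUND FOR SMALL ERROR

Take an $\varepsilon$-matching rule with $\varepsilon\le K^{-10}$. We may assume $G\le c(K-1)$, since otherwise $G=\Omega(K)$. Put $\zeta=1/(8G^2)$, so that $\varepsilon\le\zeta/2$. By Markov's inequality, a polynomial $P$ of degree at most $G$ varies by at most $\|P\|/4$ on any interval of length $\zeta$.

Use blocks $\{1\}$ and $B$, with $|B|=n\le K-1$ and masses $m,1-m$. Let $u(m,t)$ and $v(m,t)$ be their scores. Primes and norms refer to $m$. For all $t$ we have $u(0)=v(1)=0$ and $u(1)=S_1(e_1)$.

**Bounding the scores.** Fix $t=1/n$. By Lemma 2(iii), $u$ strictly increases on $[0,1-\zeta]$. Therefore

$$0<\|u\|\le u(1-\zeta)+\tfrac14\|u\|\le u(1)+\tfrac12\|u\|.$$

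Rescale the rule so that $u(1)=1$. Then $\|u\|\le2$. The same argument with the blocks exchanged gives $\|v\|\le2v(0)$.

Per-outcome rewards $(1-\zeta/2,\ \zeta t/2)$ have target mass $1-\zeta/2$, so the maximizer lies in $[1-\zeta,1]$. On that interval $|v|\le\|v\|/4\le v(0)/2$. Comparing the maximum with the value at $m=0$ gives

$$\frac{\zeta t}2\,v(0)\le2+\frac{\zeta t}4\,v(0).$$

Hence $t\|v\|\le128G^2$.

**The stationarity defect.** Define

$$\Gamma(m,t)=m\,u'(m,t)+(1-m)\,t\,v'(m,t),$$

which has degree at most $G$ in $t$. For $m\in[\zeta,1-\zeta]$ and $t=1/n$, the rewards $(m,(1-m)t)$ have an interior maximizer within $\varepsilon$ of $m$. The derivative of the objective vanishes there. Two applications of Markov's inequality give

$$|\Gamma(m,1/n)|\le\varepsilon\,(\|u''\|+t\|v''\|)\le520\,\varepsilon G^6 .$$

At $t=0$, the score $u$ still goes from $0$ to $1$, so $\|u'(\cdot,0)\|\ge1$. Some $m\in[\zeta,1-\zeta]$ therefore has $|u'(m,0)|\ge3/4$, and hence $|\Gamma(m,0)|\ge3\zeta/4$. Lemma 3 with $d=G$ and $N=K-1$ yields

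$$1/\varepsilon\le CG^9\exp\big(C\sqrt{G^3/K}\big).$$

Since $G^9\le K^9\le\varepsilon^{-9/10}$, we obtain $G=\Omega(K^{1/3}\log^{2/3}(1/\varepsilon))$ once $1/\varepsilon$ exceeds an absolute constant. In the remaining cases both $K$ and $1/\varepsilon$ are bounded, and the claim is immediate. Together with D.1, this proves Theorem 6(a). □

### D.4 LOWER BOUND FOR CONSTANT ERROR

Suppose a $1/10$-matching rule has leakage at most $1/K$ and $G^3\le c_1K$. Here $c_1$ is a sufficiently small absolute constant. Put $N=\lfloor K/2\rfloor$ and $\beta=2G^2/K\le2c_1$.

Use two blocks of equal size $n\le N$. Their scores are $g(m,t)$ and $g(1-m,t)$. Let $F(n)=g(1,1/n)$, the total score of a uniform distribution on $n$ outcomes.

**A doubling inequality.** Fix $t=1/n$. The leakage bound and Lemma 2(iii) give $g'>0$ on $[0,1-1/K)$. On the remaining interval, $g$ varies by at most $\beta\|g\|$. Hence $0<\|g\|\le2F(n)$.

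For $m\in[\frac12,1-\frac1K)$, rewards proportional to $(g'(1-m),g'(m))$ make $m$ an equilibrium. The first block's target mass must then be at least $2/5$, so $g'(m)\le\frac32g'(1-m)$. Integrating gives

$$(1-2\beta)F(n)\le g(1-1/K)\le\tfrac52\,g(1/2).$$

If $2n\le N$, then $F(2n)=2g(1/2)$. Since $5/4<2^{1/3}$, we obtain $F(n)\le2^{1/3}F(2n)$ for small $c_1$.

Rescale so that $\max_{N/2<n\le N}F(n)=1$. Let the maximum occur at $n_*$, and put $t_*=1/n_*\le2/N$. Repeated doubling gives

$$\|g(\cdot,1/n)\|\le2(N/n)^{1/3}\qquad(n\le N).$$

**The objective is nearly linear.** Fix $m$, and apply Lemma 3 with $d=G$ to

$$P(t)=\frac{g(m,t)-g(m,t_*)}{t-t_*}.$$

For small $c_1$, the weights are bounded by an absolute constant and every node satisfies $t_i\ge2t_*$. Thus

$$|P(t_i)|\le8N^{1/3}t_i^{-2/3}\le CN^{1/3}G^2(i+1)^{-4/3}.$$

Summing over $i$ gives

$$|g(m,0)-g(m,t_*)|=t_*|P(0)|\le CG^2N^{-2/3}\le\tfrac1{100}.$$

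At $t=0$ all rollouts differ, so (6) gives $g(m,0)=\kappa m$ for a constant $\kappa$. Taking $m=1$ shows that $\kappa\ge0.99$.

Give the two blocks of size $n_*$ rewards $1$ and $1/2$. The objective is then within $0.015$ of $\kappa(1+m)/2$, so every maximizer has $m>0.9$. The target mass is $2/3$. This contradicts $1/10$-matching and proves Theorem 6(b). □
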